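# Round Complexity of Batched Samplers via Hidden Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle and diffusion-based samplers evaluate the energy at many points at once, in the hope that large batches can replace the long sequential runs that multimodal targets demand. We determine how far this is possible. Consider smooth targets on $\mathbb R^d$ with log-Sobolev condition number $\kappa$, and algorithms that receive $N$ warm-start samples and make $N$ evaluations of the energy and its derivatives. In the metastable regime, the number of sequential batches needed is $\kappa/N^{\Theta(1/d)}$, up to a factor $\log^2N$. This holds for sampling, and already for estimating the weight of one of two well-separated modes. Once $d\ge\log N$, no algorithm improves on the relaxation time of the Langevin diffusion by more than a polylogarithmic factor in $N$. A logarithmic improvement is possible: in every dimension, we estimate bounded expectations in $O(\kappa/\log N+\log N)$ batches.

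## 1 Introduction

Drawing samples from a density $\pi\propto\exp(-V)$, given only a routine that evaluates the energy $V$, is a basic task in Bayesian statistics and molecular simulation. Its main obstacle is metastability. The Langevin diffusion may need a time of order $\kappa$, the log-Sobolev constant, to distribute mass correctly among the modes, and $\kappa$ can be exponential in the dimension. Averaging independent chains lowers the variance but leaves this waiting time unchanged.

Interacting methods such as sequential Monte Carlo (SMC) [2] promise more. Young et al. [1] introduce diffusion path SMC (DPSMC), which estimates diffusion scores with weighted particles and evaluates all of them in one batch per time step. They propose the number of *batched* energy evaluations as a measure of cost. Their experiments show large savings in this measure, but also that mode weights are no longer recovered when the modes are far apart. They leave open how many particles are required.

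Behind this lies a question about all samplers. Can a large enough budget, say $\kappa^{100}$ evaluations, bring the number of sequential batches far below $\kappa$? We show that in high dimension it cannot. Let $N$ be the total budget. Our contributions are as follows, with exact parameter ranges given in Section 4.

**(C1)** For $d\ge\log N$, every algorithm needs $\Omega(\kappa/\log^2N)$ batches to estimate a mode weight within $1/10$. It needs $\Omega(\kappa\log(1/\varepsilon)/\log N)$ batches to sample within total variation $\varepsilon$. Both bounds hold from a warm start, with exact derivatives of all orders and unlimited computation.

**(C2)** We give algorithms that match both bounds up to one factor of $\log N$. In particular, a signed combination of short runs estimates mode weights in $O(\kappa/\log N)$ batches.

**(C3)** We extend both sides to larger budgets. Apart from logarithms, the speed-up available from $N$ evaluations is $N^{\Theta(1/d)}$. A speed-up of this form is attained by importance resampling from diffusion path posteriors.

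**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm{TV}$ for total variation distance, and $\mathcal E(u)=\int\|\nabla u\|^2\,\mathrm d\pi$. The letters $c,C$ denote positive absolute constants that may change between lines. Constants hidden in $O(\cdot)$ are also absolute.

## 2 Technical Background

**Langevin dynamics.** The target satisfies a log-Sobolev inequality (LSI) with constant $\kappa$ if
$$\mathrm{Ent}_\pi(u^2)\le 2\kappa\,\mathcal E(u)\quad\text{for all smooth }u.$$
This implies the Poincaré inequality $\mathrm{Var}_\pi(u)\le\kappa\,\mathcal E(u)$. The diffusion $\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$ then has spectral gap at least $1/\kappa$ [3].

**Diffusion path posteriors.** If $Y\sim\pi$ and $X\sim\mathcal N(Y,h\mathbf I)$, the law of $Y$ given $X=x$ is
$$\varrho_{h,x}(y)\propto\pi(y)\,\mathcal N(y;x,h\mathbf I).$$
Up to scaling, these are the distributions tracked by DPSMC. Adding noise and then drawing from $\varrho_{h,X}$ is one step of the proximal sampler [4]. Its kernel is $\pi$-reversible and positive semidefinite. Under the Poincaré inequality, it contracts $\chi^2$-divergence by the factor $(1+h/\kappa)^{-2}$ [5].

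**Batched algorithms.** An *$(N,T)$-algorithm* first receives $N$ independent draws from an initial distribution $q_0$. It then runs $T$ rounds. In each round it submits a batch of points and learns $V$ and all its derivatives at these points. The batch may depend on earlier rounds and on the algorithm's own randomness. At most $N$ points are submitted in total, and computation is free.

The density of $q_0$ is not supplied. The algorithm may also ignore the draws and initialise from a Gaussian. DPSMC with $K$ time steps and one Metropolis-adjusted Langevin move per step has $T=O(K)$. The model also covers tempering, other SMC samplers, and neural samplers together with their training.

### 2.1 Related Work

**Parallel samplers.** Picard iteration makes the number of rounds polylogarithmic in $d$ [6, 7, 8]. Under an LSI, the resulting bounds remain linear in $\kappa$. Parallel replica dynamics [9] achieves a speed-up linear in the number of replicas, but needs a rule that detects when a replica leaves its metastable state. Our targets are built so that such exits cannot be detected. Prefetching [10] gains a logarithmic factor by enumerating Metropolis decisions. Our logarithmic gain instead uses Chebyshev acceleration [11] and applies to the continuous-time relaxation itself.

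**Lower bounds.** The closest result is due to Zhou and Suzuki [12]. They prove that sampling under an LSI needs $\Omega(\kappa)$ queries when $d\gtrsim\log^2\kappa$, by hiding mass in angular caps. Hidden mass also gives exponential query bounds without isoperimetry [13, 14]. Bounds on the number of queries do not restrict the number of rounds once the budget exceeds them.

Round lower bounds are known for convex optimisation [15], for log-concave sampling [16, 17], and for samplers with an approximate score oracle [18]. We know of no earlier round lower bound that is nearly linear in $\kappa$ from a warm start.

**Techniques.** Goldreich and Ron [19] used the fact that a random graph looks like a forest until a birthday collision occurs, in order to hide a cut from a query algorithm. Random vertex names that prevent jumps appear in Childs et al. [20]. Transferring spectral gaps from graphs to covering spaces goes back to Brooks [21]. We use these ideas to constrain sequential depth, and realise them by a globally smooth density satisfying an LSI.

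## 3 Targets with Hidden Bottlenecks

Our targets concentrate in thin tubes around a random graph. An algorithm can follow one edge per round, along as many branches as its budget allows. The graph has hidden layers, and a small fraction of its edges change layer. These edges look like all the others, so the algorithm cannot tell which branches have made progress.

### 3.1 The Layered Graph

Fix $d\ge4$, a large integer $N$, a number of layers $2\le B\le N/2$, a probability $p\in[1/N,1]$, and a labelling $y:\mathbb Z_B\to\{\pm1\}$. Set
$$n=N^3,\qquad m=\min\{d-2,\lceil\log N\rceil\},\qquad A=C_0N^{18/m},\qquad r^2=C_1m\log A,\qquad \ell=Ar,$$
where $C_0,C_1$ are large absolute constants. Then $r^2=O(\log N)$ and
$$\ell^2\le C\Lambda,\qquad\text{where }\Lambda:=N^{72/d}\log N. \tag{1}$$

A vertex is a triple consisting of a *side* (left or right), an *index* $i\in[n]$, and a *layer* $b\in\mathbb Z_B$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_4$ of $[n]$ and independent Bernoulli$(p)$ variables $c_1,\dots,c_n$. The edges of *type* $j$ are
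$$(\text{left},i,b)\sim(\text{right},\sigma_j(i),\,b+c_i\mathbf 1_{j=4}).$$
Write $v_j$ for the neighbour of $v$ along its edge of type $j$.

The vertex $o=(\text{left},1,0)$ has position $\theta_o=0\in\mathbb R^m$. Any other vertex $v$, in layer $b$, has position
$$\theta_v=3\ell\,y(b)\,e_1+\ell\,\xi_v,$$
where the $\xi_v$ are independent and uniform in the unit ball. The *record* of $v$ is $(\theta_v;\theta_{v_1},\dots,\theta_{v_4})$.

### 3.2 The Potential

**Cut-offs.** Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $\chi(1-a)=1-\chi(a)$. For an interval $P$, put $\chi_P(a)=1-\chi(\mathrm{dist}(a,P))$.

Write points of $\mathbb R^{m+2}$ as $x=(z,\ell w)$, with $z\in\mathbb R^m$ and $w=(s,t)$. The coordinate $s$ runs along an edge, and $t$ selects its type. For $j=1,\dots,4$, let
$$J_j=[6j-1,6j+1],\qquad I_j=[6j-3,6j+3),\qquad J=[5,25],\qquad I=[3,27),$$
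and define
$$D(s,t)=\chi_{[-1,1]}(s)\sum_{j}\chi_{J_j}(t)+\bigl(1-\chi_{[-1,1]}(s)\bigr)\chi_J(t).$$
Thus $D$ describes four lanes that merge for $|s|\ge2$.

We associate $s\le0$ with the left side and $s>0$ with the right side. For $v$ on the side of $s$ and $t\in I_j$, define the centre
$$\Theta_v(w)=(1-\lambda)\theta_v+\lambda\theta_{v_j},\qquad\lambda=\chi(\tfrac12-|s|)\le\tfrac12 .$$

**Wells, funnel and confinement.** Fix a smooth unimodal function $\beta\ge0$ with $\beta(a)=a^2$ on $[0,\frac12]$ and $\beta=0$ on $[1,\infty)$. Let $\omega(a)=\chi(8a/r-1)\,(1-\chi(a/\ell-32))$. The well profile $\Psi$ and funnel profile $\Phi$ are
$$\Psi(z)=r^2\int_{\|z\|/r}^\infty\frac{\beta(a)}a\,\mathrm da,\qquad\Phi(z)=2m\int_{\|z\|}^\infty\frac{\omega(a)}a\,\mathrm da .$$
For $C_0\ge264$ and $C_1$ large, we have $r^2\ge16m$ and
$$0\le\Phi\le4m\log A,\qquad \Psi(z)=\Psi(0)-\tfrac12\|z\|^2\ge10m\log A\quad\text{for }\|z\|\le r/2. \tag{2}$$
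Let $U(0)=U'(0)=0$ and $U''(a)=\chi(a-30)$. The confining potential is
$$V_0(x)=\ell^2U(\|z\|/\ell)+\ell^2U(\|w\|).$$

We set $V^\circ=V_0-\psi$, where $\psi=0$ for $t\notin I$ and otherwise
$$\psi=D(s,t)\Bigl[\chi_{[-3,3]}(s)\sum_{v\ne o}\Psi(z-\Theta_v)+\chi_{[-4,3]}(s)\,\Psi(z-\Theta_o)+\chi_{[-6,-5]}(s)\,\Phi(z)\Bigr]. \tag{3}$$
Only vertices on the side of $s$ contribute to (3). The funnel drains the flat region outside the tubes into the well of $o$. This prevents the flat region from being a trap that would spoil the LSI.

**Final adjustments.** We obtain $V$ from $V^\circ$ by three operations, none of which depends on the graph.

1. Add $N^{-1}[g_*(\|z\|/\ell)+g_*(\|w\|)]$, where $g_*(a)=a^2\chi_{[-32,32]}(a)$.
2. Append $d-m-2$ independent standard Gaussian coordinates.
3. Dilate space by an absolute constant, to make the Hessian bound equal to one.

The last two operations are also applied to the sets and the initial distribution defined below.

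### 3.3 Cells and Initialisation

The *cell* of a vertex $v$ is
$$\mathcal C_v=\{x:\ s\text{ is on the side of }v,\ |s|\le4,\ t\in I,\ \|z-\Theta_v(w)\|\le r\}.$$
It is determined by the side and record of $v$. Let $G$ be the probability law on $\{\|\zeta\|\le r\}\times[0,4]\times I$ with density proportional to $\exp\bigl(D(s,t)\chi_{[-3,3]}(s)\Psi(\zeta)\bigr)$.

Given a set of layers $S\ni0$, we define $q_0$ as follows. Choose a uniform vertex $v$ with layer in $S$. Then draw a point of $\mathcal C_v$ with $(z-\Theta_v,|s|,t)\sim G$.

### 3.4 The Forest Experiment

We will compare the graph with $N+1$ disjoint infinite trees. In each tree, sides alternate and every vertex has one edge of each type. One tree is rooted at $o$. The other $N$ roots have independent uniform sides and independent uniform layers in $S$.

Each edge of type 4 carries an independent Bernoulli$(p)$ *increment*, by which the layer of its right endpoint exceeds that of its left endpoint. Other edges preserve the layer. Positions, records and cells are defined as before. The algorithm's initial draws are points of the cells of the $N$ random roots, with law $G$.

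The records of all roots are released in round 0. A vertex is *named* once it appears in a released record. A query in round $k$ is tested only against the cells of vertices named before round $k$. If it lies in such a cell, the record of the first such vertex is released and the answer is computed from that record. Otherwise it is answered as if it lay in no cell.

An output point counts as one more query, in round $T+1$. A vertex tested in round $k$ has depth at most $k$.

## 4 Theoretical Analysis

We call a pair $(\pi,q_0)$ *admissible* if it satisfies the following assumptions.

**Assumption 1.** *The potential $V\in C^\infty(\mathbb R^d)$ satisfies $\|\nabla^2V\|\le1$, and $\pi\propto\exp(-V)$ satisfies an LSI with constant $\kappa\ge1$.*

**Assumption 2.** *The initial distribution satisfies $q_0\le4\pi$.*

Let $T_{\rm wt}$ be the least $T$ for which some $(N,T)$-algorithm estimates $\pi(x_1>0)$ within $1/10$, with probability at least $2/3$, on every admissible pair. Let $T_{\rm TV}(\varepsilon)$ be the least $T$ for which some $(N,T)$-algorithm outputs a point $\hat X$ with $\mathrm{TV}(\mathrm{Law}(\hat X),\pi)\le\varepsilon$ on every admissible pair.

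We first record the properties of the construction.

**Proposition 1 (Regularity of the targets).** *With probability $1-O(1/N)$, the following hold.*

*(a) The cells are disjoint, $V\in C^\infty$, and $\|\nabla^2V\|\le1$. If $d=m+2$, then $V$ is strongly convex outside a compact set and $\mathbb E_\pi\|X\|^2=O(\ell^2)$.*

*(b) For $v\ne o$, we have $\pi(\mathcal C_v)=(1+O(1/N))/(2nB)$. Moreover, $q_0\le(1+O(1/N))\frac B{|S|}\,\pi$.*

*(c) The target satisfies an LSI with constant $C_2\,\ell^2(\ell^2+B^2/p)$, where $C_2\ge1$ is absolute. The operator $-\Delta+\nabla V\cdot\nabla$ has at most $B$ eigenvalues, zero included, below $c/\ell^2$.*

See Appendix A for the proof. The next result reduces an arbitrary algorithm to one that explores trees.

**Proposition 2 (Reduction to a forest).** *The run of any $(N,T)$-algorithm on the random target can be coupled with its run in the forest experiment so that, with probability $1-O(1/N)$:*

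*(a) the two outputs agree;*

*(b) if the output is a point of $\mathcal C_v$, then round $T+1$ of the forest experiment releases the record of a vertex in the same layer as $v$.*

See Appendix B.1 for the proof. Together, these propositions give our main result. Recall that $\Lambda=N^{72/d}\log N$, so $\Lambda=O(\log N)$ when $d\ge\log N$.

**Theorem 1 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold whenever $N\ge3$ and $C\Lambda^2\log N\le\kappa\le N$.*

*(i) We have*
$$T_{\rm wt}\ge\frac{c\,\kappa}{N^{72/d}\log^2N}.$$
*Moreover, every sampler with budget $N$ and fewer rounds than this bound satisfies $|\mathbb P(\hat X_1>0)-\pi(x_1>0)|\ge0.15$ on some admissible pair.*

*(ii) For $C/N\le\varepsilon\le1/10$,*
$$T_{\rm TV}(\varepsilon)\ge\frac{c\,\kappa\log(1/\varepsilon)}{N^{72/d}\log N}.$$
*This holds even for targets with at most one nonzero eigenvalue below $c/\Lambda$.*

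See Appendix B.2 for the proof. In part (i), almost all the mass lies in two clusters on opposite sides of the hyperplane $x_1=0$, and $q_0$ covers both. The algorithm knows where the modes are and only has to weigh them. Part (ii) shows that a single slow direction already defeats batching.

For example, a budget of $N=\kappa^{100}$ still requires $\Omega(\kappa/\log\kappa)$ rounds for sampling, in any dimension $d\ge\log N$. Taking instead $N=\lfloor e^d\rfloor$ gives $m=d-2$ and $\Lambda=O(d)$. Theorem 1(i) and Proposition 1(a) then yield a statement in the setting of [1].

**Corollary 1.** *Let $Cd^3\le\kappa\le\lfloor e^d\rfloor$. Consider any sampler that makes at most $e^d$ evaluations in fewer than $c\kappa/d^2$ batches. It misassigns the mass of a half-space by at least $0.15$ on some target that is $1$-smooth, strongly log-concave outside a compact set, has second moment $O(d)$, and satisfies an LSI with constant $\kappa$.*

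These targets satisfy both assumptions of the convergence analysis in [1]. Within this budget, no choice of particle count, dynamics or control variates lets DPSMC sample the whole class in polynomially many steps.

We now turn to upper bounds. They use only values and gradients of $V$, and only the Poincaré inequality.

**Proposition 3 (Batched simulation).** *Let $(\pi,q_0)$ be admissible, $N\ge C$, $\max\{\kappa,d\}\le N^{1/100}$, and $0<\tau\le\kappa$. There is a $\pi$-reversible Markov kernel $\mathsf P$ with the following properties.*

*(a) Its spectrum on mean-zero functions lies in $[0,1-\tau/(2\kappa)]$.*

*(b) For every $k\le\log N$, the law $q_0\mathsf P^k$ can be sampled within total variation $N^{-1/100}$, using one draw from $q_0$, at most $N^{3/4}$ queries, and $O(k\tau N^{-1/d}+\log N)$ rounds.*

**Theorem 2 (Upper bounds).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/10$ and $N\ge(\kappa d/\varepsilon)^C$,*
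$$(i)\ \ T_{\rm wt}\le\frac{C\kappa}{N^{1/d}\log N}+C\log N,\qquad(ii)\ \ T_{\rm TV}(\varepsilon)\le\frac{C\kappa\log(1/\varepsilon)}{N^{1/d}}+C\log N .$$
*Part (i) holds for the expectation of any given measurable function with values in $[0,1]$.*

See Appendix C for the proofs. Where both theorems apply, the additive terms are absorbed. If also $d\ge\log N$, we obtain
$$\frac{\kappa}{\log^2N}\lesssim T_{\rm wt}\lesssim\frac{\kappa}{\log N},\qquad\quad\frac{\kappa\log(1/\varepsilon)}{\log N}\lesssim T_{\rm TV}(\varepsilon)\lesssim\kappa\log(1/\varepsilon).$$

## 5 Discussion

Batching removes the cost of discretising the Langevin diffusion. In high dimension and in the worst case, it leaves the relaxation time almost intact. The linear dependence on $\kappa$ in parallel samplers under isoperimetry is therefore necessary up to logarithms. Any guarantee that batches overcome metastability must use more than smoothness, isoperimetry and a warm start covering the modes.

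**Limitations and future work.** First, one factor of $\log N$ separates our bounds. It is the squared length of an edge, and we do not know whether the construction or the algorithms can be improved. Second, we have not optimised the constants in the exponent $\Theta(1/d)$, and Theorem 1 makes no claim for $\kappa$ below $C\Lambda^2\log N$. Finally, the result concerns worst-case targets. It is compatible with large practical gains on structured problems, such as those reported in [1].

## Organisation of the appendix

Appendix A establishes the analytic properties of the targets. Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

## A Geometry of the Targets (Proof of Proposition 1)

Until Section A.5, the symbols $\pi$ and $\mathcal E$ refer to the potential $V^\circ$ on $\mathbb R^{m+2}$.

### A.1 Separation and Expansion

**Lemma A.1.** *With probability $1-O(1/N)$, the following hold.*

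*(G1) For every $w$ with $t\in I$, distinct vertices $v,v'$ on the side of $s$ satisfy $\|\Theta_v(w)-\Theta_{v'}(w)\|>4r$.*

*(G2) For any numbers $(g_v)$ indexed by one layer, with average $\bar g$,*
$$\sum_v(g_v-\bar g)^2\le C\sum_{v\sim v'}(g_v-g_{v'})^2,$$
*where the right-hand sum is over that layer's edges of types 1, 2 and 3.*

*(G3) We have $\sum_ic_i\ge pn/2$.*

*Proof.* For (G1), fix a type and a pair $v\ne v'$ on the same side, with $v\ne o$. The difference $\Theta_v-\Theta_{v'}$ is $16\ell$-Lipschitz in $\lambda\in[0,\frac12]$. A violation therefore makes its norm at most $5r$ at one of at most $10A$ grid values of $\lambda$.

At each grid value, the coefficient of $\xi_v$ is at least $\ell/2$. The norm is thus at most $5r$ with probability at most $(10/A)^m$. There are at most $N^8$ pairs. Since $m\ge2$, we have $A^{1-m}\le A^{-m/2}=C_0^{-m/2}N^{-9}$, so the union bound is $O(1/N)$.

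For (G2), the permutations $\sigma_1^{-1}\sigma_2$ and $\sigma_1^{-1}\sigma_3$ are independent and uniform. By Friedman's theorem [22, Theorem 1.1], the 4-regular graph they generate has second adjacency eigenvalue at most $3.5$, with probability $1-O(1/n)$. Each of its edges is a two-step path between left vertices of a layer. This bounds the variance of the left values by the right-hand side of (G2). The edges of type 1 then control the right values.

Finally, (G3) fails with probability at most $e^{-pn/8}$, by the Chernoff bound. ∎

We work on this event for the rest of Appendix A.

### A.2 Smoothness and Masses

Along an edge from a left vertex $v$ to a right vertex $v'$, the two centres join into the smooth curve
$$(1-\chi(s+\tfrac12))\theta_v+\chi(s+\tfrac12)\theta_{v'}.$$
Centres jump only at the boundaries between the intervals $I_j$, and only for $|s|<\frac12$. The function $D$ vanishes near these points. Hence $\psi$ is smooth and compactly supported.

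The profiles $\Psi$ and $\Phi$ have values $O(r^2)$, gradients $O(r)$, and Hessians $O(1)$. With respect to $x$, the centres have first derivatives $O(1)$ and second derivatives $O(1/\ell)$. Each derivative of a cut-off in (3) contributes a factor $O(1/\ell)$. By (G1), at most one well is active at any point. Since also $|U'(a)-a|\le31$, we obtain
$$0\le\psi\le Cr^2,\qquad\|\nabla^2V^\circ\|\le C,\qquad\|\nabla V^\circ(x)-x\|\le C\ell. \tag{4}$$
Integration by parts gives $\mathbb E_\pi\|\nabla V^\circ\|^2\le Cm$. Thus $\mathbb E_\pi\|X\|^2\le C\ell^2$.

On every cell, $V_0=0$. The change of variables $\zeta=z-\Theta_v(w)$ has unit Jacobian. Consequently all cells other than $\mathcal C_o$ have the same mass $M_1$ under $e^{-V^\circ}\mathrm dx$, and their conditional law is $G$. Let $\upsilon_m$ be the volume of the unit ball. By (2),
$$M_1\ge c\ell^2\int_{\|\zeta\|\le r}e^{\Psi}\,\mathrm d\zeta\ge c\ell^2A^{10m}(r/2)^m\upsilon_m .$$

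The cell $\mathcal C_o$ has mass $O(M_1)$. Outside all cells, either $\psi=0$, or $s\in[-7,-4]$ and $\psi\le\max\{\Psi(z),\Phi(z)\}$. Since $\ell^2\ge m$, polar coordinates give $\int e^{-V_0}\le C\ell^2(C\ell)^m\upsilon_m$. The mass outside all cells is therefore at most
$$CM_1+CA^{4m}\ell^2(C\ell)^m\upsilon_m=O(M_1),$$
for $C_0$ large.

It follows that $\int e^{-V^\circ}=(2nB+O(1))M_1$. The density of $q_0$ is at most $e^{-V^\circ}/(2n|S|M_1)$. This includes $\mathcal C_o$, where the well is at least as deep as in other cells. Part (b) follows.

### A.3 Reduction to the Cores

Define the planar region
$$\Omega=\Bigl([-3,3]\times\bigcup_jJ_j\Bigr)\cup\bigl(\{2\le|s|\le3\}\times J\bigr).$$
Let $\Omega_v$ be its half on the side of $v$. Above $\Omega$, all wells have full depth. The *core* of $v$ is
$$\mathcal K_v=\{x:\ w\in\Omega_v,\ \|z-\Theta_v(w)\|\le r/2\},$$
and we write $\mathcal K=\bigcup_v\mathcal K_v$.

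**Lemma A.2.** *Every bounded Lipschitz function $f$ satisfies*
$$\int f^2\,\mathrm d\pi\le C\int_{\mathcal K}f^2\,\mathrm d\pi+C\ell^2\mathcal E(f).$$

*Proof.* We use a one-dimensional estimate. Let $P'\subset P$ be bounded intervals and $g$ a weight. Suppose $g(a)\le g(b)$ whenever $a\in P\setminus P'$ and $b$ is in the convex hull of $\{a\}\cup P'$. For such $a$ and any $b\in P'$, Cauchy–Schwarz gives
$$f(a)^2g(a)\le2f(b)^2g(b)+2|P|\int_P(f')^2g.$$
Averaging over $b$ and integrating over $a$ yields
$$\int_Pf^2g\le\frac{3|P|}{|P'|}\int_{P'}f^2g+2|P|^2\int_P(f')^2g. \tag{5}$$

Write $E\to E'$ if $\int_Ef^2\mathrm d\pi\le C\int_{E'}f^2\mathrm d\pi+C\ell^2\mathcal E(f)$. Each use of (5) below integrates it over a family of disjoint segments of length $O(\ell)$, with $|P|/|P'|=O(1)$. It therefore gives a relation of this form.

Let $\mathcal W$ be the part of the cells lying above $\Omega$, and put
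$$\mathcal F=\{s\in[-6,-5],\ t\in J\},\qquad\mathcal Z=\{\psi=0\}.$$

*Step 1: moving in $t$.* The set $\{\psi>0\}$ is contained in the union of the cells and $\{s\in[-7,-4],\,t\in I\}$. Fix $z$ and $s$. For $|s|<2$, apply (5) in the variable $t$ with $(P,P')=(I_j,J_j)$. For $|s|\ge2$, use $(P,P')=(I,J)$.

On each segment the density is a nondecreasing function of $D$. Moreover, $D$ equals one on $P'$ and is nonincreasing away from $P'$, so (5) applies. This leaves $\mathcal W$, together with the points of the above union that have $t\in J$ and $|s|>3$.

*Step 2: moving in $s$.* Fix $z$ and $t\in J$. Inside a cell, move $3\le|s|\le4$ to the adjacent interval $2\le|s|\le3$. Move $s\in[-7,-6]$ to $[-6,-5]$. The density does not decrease along either move.

For $s\in[-5,-4]$, we have
$$\psi=\chi(s+5)\Psi(z)+(1-\chi(s+5))\Phi(z).$$
If $\Phi(z)\ge\Psi(z)$, use $(P,P')=([-6,-4],[-6,-5])$. Otherwise $\|z\|<r$, and $\psi$ is nondecreasing on $[-6,-2]$. In that case use $(P,P')=([-6,-2],[-3,-2])$.

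Steps 1 and 2 give $\mathbb R^{m+2}\to\mathcal W\cup\mathcal F\cup\mathcal Z$. By (2), the last move also gives $\mathcal F\cap\{\|z\|\le r/2\}\to\mathcal K$.

*Step 3: moving radially in a well.* Fix $w\in\Omega_v$ and use polar coordinates around $\Theta_v(w)$. The radial weight $g(\rho)=\rho^{m-1}e^{\Psi(\rho)}$ satisfies
$$\rho g'(\rho)/g(\rho)=m-1-r^2\beta(\rho/r).$$
Since $\beta$ is unimodal and $r^2\ge16m$, there is $\rho_*\in[r/2,r]$ such that $g$ is nonincreasing on $[r/4,\rho_*]$ and nondecreasing on $[\rho_*,2r]$.

Apply (5) on these two intervals, with $P'=[r/4,r/2]$ and $P'=[r,2r]$ respectively. By (G1), the outer annuli are disjoint and lie in $\mathcal Z$. Thus $\mathcal W\to\mathcal K\cup\mathcal Z$.

*Step 4: entering the funnel.* The probability measure proportional to $e^{-\ell^2U(\|w\|)}$ on $\mathbb R^2$ is log-concave with second moment $O(1)$. The Poincaré constant of a log-concave measure is at most $C$ times its second moment [23]. This measure also gives mass at least $c$ to $[-6,-5]\times J$. Applying these facts for each $z$ gives
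$$\int f^2e^{-V_0}\le C\int_{\mathcal F}f^2e^{-V_0}+C\ell^2\int\|\nabla f\|^2e^{-V_0}.$$
Now $e^{-V_0}\le e^{-V^\circ}$, with equality on $\mathcal Z$. Hence $\mathcal Z\to\mathcal F$.

*Step 5: moving radially in the funnel.* On $\mathcal F$, the radial weight is $g(\rho)=\rho^{m-1}e^{\Phi(\rho)-\ell^2U(\rho/\ell)}$. Put $b(\rho)=\min\{\rho,32\ell\}$. On $[r/4,32\ell)$, we have $(bg)'\le-mg$. Beyond $32\ell$, we have $U'\ge1$, so $(bg)'\le(m-32\ell^2)g$. In both cases $(bg)'\le-g$.

For $a\in[r/4,r/2]$, integration by parts and Young's inequality therefore give
$$\int_a^\infty f^2g\le2a\,f(a)^2g(a)+4(32\ell)^2\int_a^\infty(f')^2g.$$
Averaging over $a$ shows that $\mathcal F\to\mathcal F\cap\{\|z\|\le r/2\}$. By Step 2, $\mathcal F\to\mathcal K$.

Composing these finitely many relations proves the lemma. ∎

### A.4 The Log-Sobolev Inequality

All cores have the same probability $\mu$. Taking $f=1$ in Lemma A.2 gives $2nB\mu\ge c$.

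Let $u$ be smooth, bounded and Lipschitz, which suffices by approximation. Write $\bar u_v$ for its mean on $\mathcal K_v$, and $a_b$ for the average of $\bar u_v$ over layer $b$.

In the coordinates $(\zeta,\ell w)$, the measure on a core is a product. One factor is a standard Gaussian restricted to a ball. The other is uniform on a fixed connected polygon dilated by $\ell$. The coordinate change and its inverse have bounded derivatives, so each core has Poincaré constant $O(\ell^2)$.

For an edge $v\sim v'$ of type $j$, the same holds for the part of $\mathcal K_v\cup\mathcal K_{v'}$ above $[-1,1]\times J_j$. This part contains a fixed fraction of each of the two cores. Comparing means on the overlaps and summing gives
$$\sum_v\int_{\mathcal K_v}(u-\bar u_v)^2\,\mathrm d\pi+\mu\sum_{v\sim v'}(\bar u_v-\bar u_{v'})^2\le C\ell^2\mathcal E(u). \tag{6}$$
By (G2), writing $b(v)$ for the layer of $v$,
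$$\mu\sum_v(\bar u_v-a_{b(v)})^2\le C\ell^2\mathcal E(u). \tag{7}$$

By (G3), at least $pn/2$ edges of type 4 join layer $b$ to layer $b+1$, for every $b$. These edges form a matching. The triangle inequality along them, with (6) and (7), yields
$$\mu pn\sum_b(a_b-a_{b+1})^2\le C\ell^2\mathcal E(u).$$

Let $H=[\min_ba_b,\max_ba_b]$ and $f=\mathrm{dist}(u,H)$. Then $\mathcal E(f)\le\mathcal E(u)$. Cauchy–Schwarz gives the first bound below, and Lemma A.2 with (6) and (7) gives the second:
$$|H|^2\le\frac{CB^2\ell^2}{p}\,\mathcal E(u),\qquad\int f^2\,\mathrm d\pi\le C\ell^2\mathcal E(u). \tag{8}$$
If all the $a_b$ vanish, then $f=|u|$. These are $B$ linear conditions, so the min–max principle proves the eigenvalue claim in (c).

We next bound the entropy of $f$. By homogeneity, suppose that $\rho=f^2\pi$ is a probability density, and let $\mathcal I=\int\|\nabla\rho\|^2/\rho$. Integration by parts and (4) give
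$$\mathcal I+\int\rho\,\|\nabla V^\circ\|^2=4\mathcal E(f)+2\int\rho\,\Delta V^\circ\le4\mathcal E(f)+Cm.$$
The Euclidean form of the Gaussian LSI [3] implies $\int\rho\log\rho\le\mathcal I/2$. By (4), we also have
$$V^\circ\le\tfrac12\|x\|^2\le\|\nabla V^\circ\|^2+C\ell^2.$$
Since $V^\circ\ge\|x\|^2/4-C\ell^2$, the normalising constant satisfies $\log\int e^{-V^\circ}\le C\ell^2$. Adding these estimates and undoing the normalisation gives
$$\mathrm{Ent}_\pi(f^2)\le4\mathcal E(f)+C\ell^2\int f^2\,\mathrm d\pi. \tag{9}$$

Choose $a\in H$ and set $\tilde u=u-a$, so that $\tilde u^2\le2f^2+2|H|^2$. Let $F$ be the positive part of $\log(\tilde u^2/\int\tilde u^2\mathrm d\pi)$. Then $\int e^F\mathrm d\pi\le2$. The variational formula for entropy gives
$$\mathrm{Ent}_\pi(\tilde u^2)\le\int(2f^2+2|H|^2)F\,\mathrm d\pi\le2\,\mathrm{Ent}_\pi(f^2)+2\log2\,\Bigl(\int f^2\,\mathrm d\pi+|H|^2\Bigr).$$
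Rothaus' lemma [3, Lemma 5.1.4] states that $\mathrm{Ent}_\pi((\tilde u+a)^2)\le\mathrm{Ent}_\pi(\tilde u^2)+2\int\tilde u^2\mathrm d\pi$. With (8) and (9), we conclude that
$$\mathrm{Ent}_\pi(u^2)\le C\ell^2(\ell^2+B^2/p)\,\mathcal E(u).$$

### A.5 The Final Adjustments

The first adjustment multiplies the density by $1+O(1/N)$ and adds $O(1/N)$ to the Hessian. It preserves (b). It preserves (c) up to constants, by Holley–Stroock perturbation [3] and the min–max principle.

It also makes each summand of $V_0$ strongly convex. Indeed, for rescaled radius at most $32$, the added Hessian is $2\mathbf I/(N\ell^2)$. Beyond that radius, the original Hessian is at least $\mathbf I/32$. Since $\psi$ has compact support, the potential on $\mathbb R^{m+2}$ is strongly convex outside a compact set.

Appending Gaussian coordinates preserves (b), (c) and the Hessian bound, by tensorisation. The dilation changes only absolute constants. This proves Proposition 1. ∎

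## B Lower Bounds

We may assume that the algorithm respects its limits $N$ and $T$ on every sequence of answers. The final adjustments do not depend on the graph, so an algorithm for $V$ can be simulated with queries to $V^\circ$.

### B.1 Coupling with the Forest (Proof of Proposition 2)

**A stronger oracle.** In round 0, release the records of $o$ and of the vertices used for the initial draws. Answer a query $x$ by releasing the records of all vertices whose cells contain $x$.

On (G1), there is at most one such vertex. By (3), this answer determines $V^\circ$ in a neighbourhood of $x$, and hence all its derivatives. Here we use that the funnel, and the well of $o$ for $s<-4$, are the same for all graphs. Outside (G1), the simulation may interpret multiple records in any fixed way.

**Unnamed vertices are not found.** Say that $v$ is *guessed* if, for some $1\le k\le T+1$, a query in round $k$ lies in $\mathcal C_v$ although $v$ was not named before round $k$.

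Fix $v\ne o$. Condition on the graph, all variables $\xi_{v'}$ with $v'\ne v$, the vertices and $G$-coordinates of the initial draws, and the algorithm's randomness. If $v$ is named in round 0, it cannot be guessed. Otherwise, the information released in round 0 does not depend on $\xi_v$.

Run the algorithm with an oracle that suppresses the records of $v$ and its neighbours. This run does not depend on $\xi_v$. Its queries agree with those of the true run up to and including the first round in which $v$ is named. Hence, if $v$ is guessed, one of these at most $N+1$ fixed queries lies in $\mathcal C_v$.

The coefficient of $\xi_v$ in $\Theta_v$ is at least $\ell/2$. Each fixed query therefore lies in $\mathcal C_v$ with probability at most $(2/A)^m$. Summing over $v$, some vertex is guessed with probability at most
$$2nB(N+1)(2/A)^m=O(1/N).$$
Outside this event and the failure of (G1), the run is unchanged if we use the rule of Section 3.4 on the graph. That is, we test only previously named vertices and release at most one record per query.

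**No cycle is found.** To implement this rule, it suffices to *expose* the named vertices and their neighbours, meaning to draw their indices, layers and positions. At most $2N+2$ records are released. Hence at most $25(2N+2)\le100N$ vertices are exposed.

Draw the permutations and the $c_i$ only as needed. Declare a collision when a new root, or the far end of a newly exposed edge, has a side and index that have already occurred. Before the first collision, each new index is uniform on a set of at least $n-100N$ values. At most $100N$ of them have occurred. A collision thus has probability at most
$$\frac{(100N)^2}{n-100N}=O(1/N).$$
Until a collision, each new edge of type 4 uses a fresh $c_i$, and each new vertex uses a fresh $\xi_v$. We use the same variables in the forest. The runs then agree, including the layers of all exposed vertices. This proves (a) and (b). ∎

### B.2 Round Lower Bounds (Proof of Theorem 1)

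The hypothesis forces $d\ge4$ and, for $C$ large, forces $N$ to be large. In both parts, $B=O(\log N)$ and $|S|\ge B/3$. We take
$$p=2C_2B^2\ell^2/\kappa .$$
By (1) and the hypothesis, $1/N\le p\le1/4$ and $C_2\ell^4\le\kappa/2$. Proposition 1 shows that the random pair is admissible with probability $1-O(1/N)$.

**Part (i).** Let $L=\lceil3\log N\rceil$, $B=6L$ and $S=\{1-L,\dots,L\}$. Consider two labellings. The first is $+1$ exactly on $\{1,\dots,2L\}$, and the second is $+1$ exactly on $\{1,\dots,4L\}$. They agree on
$$S'=\{1-2L,\dots,2L\}.$$

Suppose that a vertex and all its neighbours differ from $o$ and share the label $y$. Then its cell lies in $\{yz_1\ge\ell\}$. This covers all cells except those in four layers and at most five others. By Proposition 1(b), the weight $\pi(x_1>0)$ is within $0.01$ of $1/3$ for the first labelling, and within $0.01$ of $2/3$ for the second.

Suppose that
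$$T+2\le\frac{L}{e^2p}. \tag{10}$$
Run the two forest experiments with the same random variables. They agree unless a vertex with layer outside $S'$ is exposed. Such a vertex has an exposed ancestor in layer $L$ or $1-L$, and the path from that ancestor has at least $L$ nonzero increments. We bound the probability of this event in the first experiment.

Fix $a\le100N$, and condition on the run up to the exposure of its $a$th vertex $v$. Suppose that $v$ has layer $L$ or $1-L$. Continue with a modified run in which every descendant of $v$ receives the label of $v$, whatever its layer. This run is independent of the increments below $v$.

All layers within distance $L-1$ of the layer of $v$ have the same label. The true and modified runs therefore agree up to the selection of the first descendant whose path from $v$ has $L$ nonzero increments.

The modified run exposes at most $100N$ descendants, each at distance at most $T+2$ from $v$. By independence and (10), the probability that one of their paths has at least $L$ nonzero increments is at most
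$$100N\binom{T+2}{L}p^L\le100N\Bigl(\frac{e(T+2)p}{L}\Bigr)^L\le100Ne^{-L}.$$
Summing over $a$, the two forest runs differ with probability at most $10^4N^2e^{-L}=O(1/N)$.

By Proposition 2, the output laws under the two random targets are within $O(1/N)$ in total variation. A correct estimator would be below $1/2$ with probability at least $2/3-O(1/N)$ under the first labelling, and at most $1/3+O(1/N)$ under the second. This is impossible.

For a sampler, the two averaged probabilities of $\hat X_1>0$ differ by $O(1/N)$, while the true weights differ by more than $0.31$. Its error is therefore at least $0.15$ on some pair satisfying the conclusions of Proposition 1.

Finally, $L/(e^2p)\ge c\kappa/(\Lambda\log N)$. This quantity is large under the hypothesis, so the additive constant in (10) can be absorbed. Part (i) follows.

**Part (ii).** Take $B=2$, $S=\{0\}$ and $y\equiv1$. Let $E$ be the union of the cells in layer 1. By Proposition 1, $\pi(E)=1/2+O(1/N)$ and the stated eigenvalue condition holds.

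In the forest, positions are now independent of the increments, and hence so is the whole run. If a record is released in round $T+1$, its vertex has depth at most $T+1$. Its layer is thus the parity of at most $T+1$ independent Bernoulli$(p)$ variables. Averaging over the random target, Proposition 2 gives
$$\mathbb P(\hat X\in E)\le\tfrac12-\tfrac12(1-2p)^{T+1}+O(1/N).$$
An $\varepsilon$-accurate sampler has $\mathbb P(\hat X\in E)\ge\frac12-\varepsilon-O(1/N)$. Since $\varepsilon\ge C/N$ and $p\le1/4$, this forces
$$e^{-4p(T+1)}\le(1-2p)^{T+1}\le4\varepsilon.$$
Therefore $T+1\ge\log(1/(4\varepsilon))/(4p)\ge c\kappa\log(1/\varepsilon)/\Lambda$. Absorbing the additive constant proves (ii). ∎

## C Upper Bounds

### C.1 Batched Simulation (Proof of Proposition 3)

**Case 1: $d>\frac1{20}\log N$.** Here $N^{1/d}=O(1)$. Let $\mathsf P$ be the Langevin semigroup at time $\tau$. Its spectrum on mean-zero functions lies in $[0,e^{-\tau/\kappa}]$, which gives (a). We simulate it by Picard iteration, as in [6, 7, 8].

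Put $t=k\tau\le N^{1/50}$, $M=\lceil N^{1/2}\rceil$ and $\eta=t/M$. The path law of the diffusion started from $q_0$ is at most four times the stationary path law. Also, $\mathbb E_\pi\|\nabla V\|^2\le d$. Its increments over times at most $\eta$ therefore have second moment $O(\eta d)$. By Girsanov's theorem, its KL divergence from the Euler scheme with step $\eta$ is $O(t\eta d)=O(N^{-0.45})$.

Set $X^{(0)}_i=X_0$ for $0\le i\le M$, and iterate
$$X_i^{(a+1)}=X_0-\eta\sum_{i'<i}\nabla V(X_{i'}^{(a)})+\sqrt2\,W_{i\eta}.$$
Each iteration is one batch of $M$ queries. Let $R_0=\max_i\|X_i^{(1)}-X_0\|$, so that $\mathbb ER_0^2\le C(t^2+t)d$. Induction gives
$$\|X_i^{(a+1)}-X_i^{(a)}\|\le R_0\,\eta^a\binom ia\le R_0\,\frac{t^a}{a!}.$$

The sequence $X^{(a+1)}$ has Gaussian increments with the adapted drift $-\nabla V(X_i^{(a)})$. By the chain rule, its KL divergence from the Euler scheme is at most
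$$\frac\eta4\sum_{i<M}\mathbb E\|\nabla V(X_i^{(a)})-\nabla V(X_i^{(a+1)})\|^2\le\frac t4\Bigl(\frac{t^a}{a!}\Bigr)^2\mathbb ER_0^2 .$$
For $a=\lceil e^2t+\log N\rceil$, we have $t^a/a!\le1/N$. Two applications of Pinsker's inequality give the required accuracy. We used $a+1=O(t+\log N)$ rounds and $(a+1)M\le N^{3/4}$ queries.

**Case 2: $d\le\frac1{20}\log N$.** Put $h=\min\{N^{1/d},\tau\}$. Let $\mathsf P$ consist of $\lceil\tau/h\rceil$ proximal steps with variance $h$. By the contraction stated in Section 2, its norm on mean-zero functions is at most
$$(1+h/\kappa)^{-\lceil\tau/h\rceil}\le(1+\tau/\kappa)^{-1}\le1-\tau/(2\kappa).$$
It is positive semidefinite, so (a) holds.

To approximate a draw from $\varrho_{h,x}$, sample $M$ points from $\mathcal N(x,h\mathbf I)$. Evaluate them in one batch, and select one with probability proportional to $e^{-V}$. Write $\mathsf w(y)=\varrho_{h,x}(y)/\mathcal N(y;x,h\mathbf I)$. By Jensen's inequality, the selected point has density at least
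$$\varrho_{h,x}(y)\,\frac{M}{\mathsf w(y)+M-1}.$$
The total variation error is therefore at most $\mathbb E_{\varrho_{h,x}}\min\{1,\mathsf w/M\}$.

The potential of $\varrho_{h,x}$ is $(1+1/h)$-smooth. Integrating its quadratic upper bound around $y$ shows that $\varrho_{h,x}(y)\le\mathcal N(0;0,\frac h{1+h}\mathbf I)$. Hence
$$\mathsf w(y)\le(1+h)^{d/2}e^{\|y-x\|^2/(2h)}.$$
In stationarity, $\|Y-X\|^2/h$ is chi-squared with $d$ degrees of freedom. It exceeds $2d+3\log(1/\delta)$ with probability at most $\delta$ [24]. Choose
$$\delta=N^{-1/25},\qquad M=\bigl\lceil(1+h)^{d/2}e^d\delta^{-5/2}\bigr\rceil\le N^{0.68}.$$
The mean error of a step is then at most $2\delta$ in stationarity. It is at most $8\delta$ along the exact chain started from $q_0\le4\pi$.

There are $k\lceil\tau/h\rceil\le k+k\tau N^{-1/d}\le N^{1/50}$ steps, each taking one round. Coupling them successively with the exact chain gives total error at most $8N^{-1/50}\le N^{-1/100}$. The number of queries is at most $N^{0.7}$. ∎

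### C.2 Sampling and Extrapolation (Proof of Theorem 2)

Assumption 2 gives $\|\mathrm dq_0/\mathrm d\pi-1\|_{L^2(\pi)}\le\sqrt3$.

**Part (ii).** Apply Proposition 3 with $\tau=\kappa$ and $k=\lceil\log_2(2/\varepsilon)\rceil$. Then
$$\mathrm{TV}(q_0\mathsf P^k,\pi)\le\tfrac{\sqrt3}2\,2^{-k}\le\varepsilon/2.$$
The simulation error is at most $N^{-1/100}\le\varepsilon/2$, and the number of rounds is as claimed.

**Part (i).** Let $\varphi$ take values in $[0,1]$. Put
$$k=\lfloor(\log N)/300\rfloor,\qquad\gamma=20/k^2,\qquad\tau=2\gamma\kappa.$$
Since $N$ is large, $\gamma\le1/2$. Let $\mathsf P$ be the kernel of Proposition 3. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define
$$Q(a)=\frac{\mathsf T_k\bigl(\frac{2a}{1-\gamma}-1\bigr)}{\mathsf T_k\bigl(\frac2{1-\gamma}-1\bigr)}=\sum_{j=0}^k\alpha_ja^j .$$

We have $Q(1)=1$. The polynomial $\mathsf T_k$ is convex on $[1,\infty)$ and $\mathsf T_k'(1)=k^2$, so the denominator is at least $1+2\gamma k^2=41$. Thus $|Q|\le1/41$ on $[0,1-\gamma]$. The spectral theorem gives
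$$\Bigl|\sum_{j=0}^k\alpha_j\,q_0\mathsf P^j\varphi-\mathbb E_\pi\varphi\Bigr|\le\frac{\sqrt3}{2\cdot41}<\frac1{40}.$$
All roots of $Q$ are positive, so its coefficients alternate in sign. Consequently
$$\sum_j|\alpha_j|=|Q(-1)|\le\mathsf T_k(5)\le10^k\le N^{0.008}.$$

For each $j$, run $400\cdot100^k$ independent simulations of $q_0\mathsf P^j$ and average $\varphi$ over their outputs. Return the combination of these averages with coefficients $\alpha_j$.

The simulation bias is at most $10^kN^{-1/100}\le1/40$, and the variance is at most $1/1600$. By Chebyshev's inequality, the total error is at most $\frac1{40}+\frac1{40}+\frac1{20}=\frac1{10}$ with probability at least $3/4$.

There are at most $N^{1/4}$ simulations, so they use at most $N$ queries and $N$ initial draws. All run simultaneously, in
$$O\bigl(k\tau N^{-1/d}+\log N\bigr)=O\Bigl(\frac{\kappa}{N^{1/d}\log N}+\log N\Bigr)$$
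rounds. ∎
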